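# Short proofs of approximation bounds for minimum-weight dominating sets and connected dominating sets on unit disk graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** minimum-weight dominating set; minimum-weight connected dominating set; unit disk cover; node-weighted Steiner tree; polynomial-time approximation scheme

**Abstract.** For node-weighted unit disk graphs given with their vertex positions, Zou et al. obtained a $(4+\varepsilon)$-approximation for the *minimum-weight dominating set* (**MWDS**) problem. They combined it with an approximation scheme for $c$-local node-weighted Steiner trees to reach the ratio $5+\varepsilon$ for the *minimum-weight connected dominating set* (**MWCDS**) problem. We give short, self-contained proofs of all three results. Our argument for the **MWDS** yields the ratio $1+\varepsilon$, so it also reproves the theorem of Li and Jin, with a larger polynomial running time. The ratio $5+\varepsilon$ for the **MWCDS** follows with no locality assumption. For Steiner trees with $c$-local terminals and weights at least 1, terminal weights being counted, we obtain the ratio $1+2c/k$ in time $n^{O(k^2)}$.

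## 1. Introduction

A wireless network can limit flooding by routing its messages through a connected backbone that every node can reach in one hop. When the nodes have different operating costs, choosing the backbone is a weighted domination problem.

A *unit disk graph* $G=(V,E)$ has as vertices $n$ given points of the plane, two of them adjacent when their distance is at most 1. Each vertex has a positive weight $w(v)$. A set $D\subseteq V$ is *dominating* if every other vertex has a neighbor in $D$. The **MWDS** problem asks for a lightest dominating set, and the **MWCDS** problem asks for a lightest one that induces a connected subgraph. The *node-weighted Steiner tree* (**NWST**) problem asks for a tree containing a given terminal set whose total vertex weight, terminals included, is least. In the last two problems $G$ is assumed connected. A *polynomial-time approximation scheme* (PTAS) achieves the ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$.

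Ambühl et al. [1] found the first constant ratios for the **MWDS** and the **MWCDS**. Huang et al. [7] lowered the first to $6+\varepsilon$ by their double partition, and connected a dominating set at an extra cost of four times the optimum. Building on the double partition, Zou et al. [9] and Erlebach and Mihalák [4] reached $4+\varepsilon$. Zou et al. also gave a PTAS for the **NWST** with $c$-local terminals and derived the ratio $5+\varepsilon$ for the **MWCDS**. As their conclusion notes, that derivation assumes $c$-locality. Li and Jin [8] later proved a PTAS for the **MWDS**. Their long proof divides the region left uncovered by some helper disks into substructures of arcs, and cuts these until they can be oriented consistently. A recent preprint [10] uses their theorem as a black box to obtain a PTAS for the **MWCDS**.

In this paper we first give a short proof of a PTAS for the **MWDS**, which contains the $(4+\varepsilon)$ theorem [9, Theorem 3.3]. The new step concerns the segments joining points to the centers of the disks that cover them. In a bounded region, once a constant number of extremal disks is bought, any two remaining segments with a common end are almost parallel. Shifting on the *direction* of the segments, and then on height, leaves alternating rows of points and centers. One shortest-path computation solves such an instance exactly. We need neither the horizontal/vertical case analysis of [7], on which [4,9] rest, nor the substructures of [8].

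We then prove the ratio $1+2c/k$ for the $c$-local **NWST** with weights at least 1, which implies the ratio $1+40c\lceil 1+1.5\log k\rceil/k$ of [9, Theorem 4.5]. Charging a penalty $c$ for each component replaces the surgery on optimal trees used there. Finally, we prove the $(5+\varepsilon)$ bound [9, Corollary 4.7] for arbitrary positive weights.

Several ingredients are borrowed, although we prove everything we use. Shifting is due to Baker [2] and Hochbaum and Maass [6]. Guessing the heaviest disks in order to pay for a constant number of helper disks from a fine grid is the strategy of Li and Jin [8]. Sweeping along envelopes of disks goes back to [1], and simultaneous sweeps appear in [4,5,8,9]. We schedule the sweeps by the familiar argument that layered planar drawings have small pathwidth (cf. [3]). The factor 4 for connecting a dominating set is from [7].

Section 2 fixes notation and proves two elementary lemmas. Section 3 treats the **MWDS**, and Section 4 treats the **NWST** and the **MWCDS**.

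## 2. Preliminaries and basic lemmas

### 2.1. Disk covers

An instance of *minimum-weight disk cover* (**MWDC**) consists of a finite set $P$ of *points* and a finite set $Q$ of weighted *centers* in the plane. Here $n=|P|+|Q|$. A center $q$ *covers* a point $p$ if $|p-q|\le1$, and the segment $pq$ is then called a *link*. We seek a lightest subset of $Q$ covering $P$. We assume that a cover exists and write $\mathrm{opt}(P)$ for the least weight. The **MWDS** is the case $P=Q=V$.

We use shifting in the following form.

**Lemma 2.1.** *Let $k$ be a positive integer and $\ell>0$. Let $f$ map $P$ to the real line, or to a circle whose length is a multiple of $\ell$. Suppose that, for each center, the values of $f$ on the points it covers lie in a closed interval of length $\ell/k$. For $a\in\{0,\dots,k-1\}$, cut the line or circle at $a\ell/k+\ell\mathbb Z$ into intervals $[t,t+\ell)$, and partition $P$ accordingly. Then for some $a$ the optima of the parts sum to at most $(1+1/k)\,\mathrm{opt}(P)$.*

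**Proof.** An interval $[s,s+\ell/k]$ is split only by a cut in $(s,s+\ell/k]$, which contains exactly one multiple of $\ell/k$. So a center covers points of at most two parts for one value of $a$, and of at most one part for the other values. Cover each part by those centers of an optimal cover that reach it, and average over $a$. ■

By trying every $a$, we may therefore solve the parts separately and lose only a factor $1+1/k$.

The next lemma is the source of the extremal disks.

**Lemma 2.2.** *Let $A,B,C$ be convex sets of diameter at most $\delta$, where $\delta>0$. Let $a\in A$, $b\in B$, $c\in C$, and suppose that $u=b-a$ and $v=c-a$ satisfy*

$$|u|\le1,\qquad |v|\le1,\qquad |\det(u,v)|\ge4\delta. \tag{1}$$

*Put $\lambda(z)=z\cdot(u+v)$. If $z,z'\in A$ and $\lambda(z')\ge\lambda(z)$, then $z'$ is at least as close as $z$ to every point of $B$, or at least as close as $z$ to every point of $C$.*

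**Proof.** Let $e=z'-z$, and assume by symmetry that $e\cdot u\ge e\cdot v$. Since $e\cdot u+e\cdot v\ge0$, we have $e\cdot u\ge|e\cdot v|$. Hence

$$4\delta|e|\le|\det(u,v)|\,|e|=|(e\cdot u)v-(e\cdot v)u|\le2\,e\cdot u .$$

Let $m=(z+z')/2\in A$. For any $b'\in B$, the vector $b'-m$ is within $2\delta$ of $u$, so

$$|b'-z|^2-|b'-z'|^2=2\,e\cdot(b'-m)\ge2\,e\cdot u-4\delta|e|\ge0. \qquad ■$$

### 2.2. Node-weighted Steiner trees

For vertices $u,v$ of $G$, let $d(u,v)$ be the least total weight of the inner vertices of a $u$–$v$ path. For a nonempty terminal set $X$, let $T_X$ be a minimum spanning tree of the complete graph on $X$ with edge lengths $d$. To *buy* an edge $uv$ of $T_X$ is to add the inner vertices of a path attaining $d(u,v)$. Following [9], we call $X$ *$c$-local* if every edge of $T_X$ has length at most $c$.

## 3. Dynamic programming and a PTAS for the MWDS

We begin with the instances that can be solved exactly.

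**Lemma 3.1.** *Suppose that every point, and no center, lies in one of the strips $2i\le y<2i+\frac12$, where $1\le i\le r$. Then a lightest cover can be found in time $n^{O(r)}$.*

**Proof.** The strips divide the instance into *layers* $Q_0,P_1,Q_1,\dots,P_r,Q_r$ from bottom to top, consisting alternately of centers and of points. Links join consecutive layers only. Order each layer by $x$-coordinate, breaking ties arbitrarily.

A *state* consists of a prefix of each $P_i$, whose points are called *served*, and at most one *current* center in each $Q_i$. There are two kinds of move:

- make a center $q$ the current center of its layer, at cost $w(q)$;
- serve the next point of some $P_i$ at no cost, provided that a current center covers it.

There are $n^{O(r)}$ states. Compute a cheapest sequence of moves that starts from the empty state and serves all points. The centers it pays for form a cover, whose weight is at most the cost of the sequence. It remains to find, for any cover $S$, such a sequence of cost at most $w(S)$.

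We first assign the points to centers of $S$. Let

$$h_q(t)=y(q)+\sqrt{1-(t-x(q))^2},$$

with the value $-\infty$ when $|t-x(q)|>1$. If $S\cap Q_{i-1}$ covers $p\in P_i$, assign $p$ to the first center $q\in S\cap Q_{i-1}$ that maximizes $h_q(x(p))$. This center covers $p$, because $y(q)<y(p)\le h_q(x(p))$. Assign the other points of $P_i$ to $S\cap Q_i$ by the same rule with the $y$-axis reversed.

The assignment has no *crossing*. That is, if $p$ precedes $p'$ in one layer and $q$ precedes $q'$ in another, then $pq'$ and $p'q$ are not both assigned links. Suppose they are, say with the centers below the points, and put $t=x(p)$ and $t'=x(p')$. The rule gives $h_{q'}(t)>h_q(t)$ and $h_q(t')\ge h_{q'}(t')$. But $t-x(q)$ and $t'-x(q')$ lie between $t-x(q')$ and $t'-x(q)$, and the two pairs have the same sum. So concavity of $\sqrt{1-s^2}$ on $[-1,1]$ gives $h_q(t)+h_{q'}(t')\ge h_{q'}(t)+h_q(t')$, a contradiction.

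Now we serve the points one at a time. Consider the assigned links of the unserved points. In each layer containing an end of such a link, call the first such end the *leader*, and pick one of these links at it. The link picked at the lowest leader goes up, and the one picked at the highest goes down. Hence two consecutive layers have leaders, a point $p$ and a center $q$, whose picked links enter each other's layers. As there is no crossing, $p$ is assigned to $q$. Make $q$ current, unless it already is, and serve $p$.

A center that becomes a leader remains one until all its points are served. So each center of $S$ is paid for at most once. ■

Next we make adjacent links almost parallel.

**Lemma 3.2.** *Fix $L>0$ and $0<\delta\le1/10$. There is an integer $K=K(L,\delta)$ with the following property. If $P\cup Q$ lies in a square of side $L$, we can find in polynomial time a set $H$ of at most $K$ centers such that, after the points covered by $H$ are deleted,*

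1. *every link is longer than $1-\delta$;*
2. *the lines of any two links with a common end make an angle less than $8\delta$.*

**Proof.** Partition the square into a constant number $N$ of square cells of diameter at most $\delta$. Call a triple $(A,B,C)$ of cells *bent* if some elements $a\in A$, $b\in B$, $c\in C$ of $P\cup Q$ satisfy (1). For each bent triple fix one function $\lambda$ given by Lemma 2.2. Put the following centers into $H$, whenever they exist.

- (a) One center from each cell.
- (b) For each bent triple, a center in $A$ that maximizes $\lambda$.
- (c) For each bent triple, a center in $B$ and a center in $C$ that both cover $p^*$. Here $p^*$ minimizes $\lambda$ among the points of $P\cap A$ that are covered both from $B$ and from $C$.

Thus $|H|\le K:=N+3N^3$. If a link $pq$ has length at most $1-\delta$, then the center chosen in (a) from the cell of $q$ covers $p$. This proves the first assertion.

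Suppose that two surviving links $ab$ and $ac$ have $|\det(b-a,c-a)|\ge4\delta$. The cells of $a,b,c$ then form a bent triple, and Lemma 2.2 applies. If $a$ is a center, the center chosen in (b) is at least as close as $a$ to one of the points $b,c$, and so covers it. If $a$ is a point, then $\lambda(a)\ge\lambda(p^*)$. So $a$ is at least as close as $p^*$ to one of the two centers chosen in (c), and is covered by it. Both cases contradict the survival of the links.

Therefore the angle $\varphi\in[0,\pi/2]$ between the two lines satisfies $\sin\varphi<4\delta/(1-\delta)^2<5\delta$, and $\varphi\le\frac\pi2\sin\varphi<8\delta$. ■

**Theorem 3.3.** *The **MWDC** has a PTAS. In particular, for every fixed $\varepsilon>0$, the **MWDS** on unit disk graphs has a polynomial-time $(1+\varepsilon)$-approximation, and hence a $(4+\varepsilon)$-approximation.*

**Proof.** Fix an integer $k\ge20$ with $(1+1/k)^4\le1+\varepsilon$. Put $\delta=k^{-3}$ and $\rho=(1+1/k)^2$. In every subproblem we discard the centers that cover no point.

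*Step 1: a bounded region.* Apply Lemma 2.1 with $\ell=2k$, first to $f=x$ and then to $f=y$. At the loss of a factor $\rho$, we may assume that $P\cup Q$ lies in a square of side $2k+2$. It suffices to find a $\rho$-approximation for such an instance.

*Step 2: paying for $H$.* Let $K=K(2k+2,\delta)$ and let $S$ be an optimal cover. If $|S|\le kK$, enumeration finds it. Otherwise guess the set $F$ of the $kK$ heaviest centers of $S$; that is, try all sets of this size and keep the lightest cover obtained. Delete the points covered by $F$ and all centers heavier than the lightest member of $F$. Abandon the guess if no cover remains. Now compute $H$ by Lemma 3.2 and delete the points it covers.

For the correct guess, $w(H)\le K\cdot w(F)/(kK)=w(F)/k$, and the remaining instance has optimum at most $w(S\setminus F)$. So $F$, $H$ and a $\rho$-approximation for the remaining instance together weigh at most

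$$(1+1/k)\,w(F)+\rho\,w(S\setminus F)\le\rho\,w(S).$$

Two more applications of Lemma 2.1 provide this $\rho$-approximation.

*Step 3: shifting on direction.* For each remaining point $p$, let $f(p)\in\mathbb R/\pi\mathbb Z$ be the direction of one of its links. If $q$ covers $p$, then $f(p)$ is within $8\delta$ of the direction of $pq$, which is within $8\delta$ of the direction of any fixed link at $q$. So the values of $f$ on the points covered by $q$ lie in an interval of length $32\delta\le\pi/k^2$. Apply Lemma 2.1 with $\ell=\pi/k$.

In each part, all links are within the angle $\pi/(2k)+8\delta\le\pi/k$ of the middle direction of its interval. Rotate this direction to the vertical. Every link $pq$ of the part then satisfies

$$1\ge|y(p)-y(q)|\ge(1-\delta)\cos\frac\pi k\ge1-\frac1{k^3}-\frac{\pi^2}{2k^2}\ge1-\frac1{4k}. \tag{2}$$

*Step 4: shifting on height.* By (2), $y(p)$ is within $1/(4k)$ of $y(q)+1$ modulo 2, whether $p$ lies above or below $q$. Apply Lemma 2.1 with $f=y\bmod2$ and $\ell=1/2$. After a vertical translation, the points of a part have $y\bmod2\in[0,\frac12)$, and by (2) no center covering one of them does. These points lie in $O(k)$ consecutive strips, so Lemma 3.1 solves the part exactly.

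For fixed $k$, each step creates polynomially many subproblems. The cuts and rotations use only multiples of $\pi/(2k^2)$, whose sines and cosines are fixed algebraic numbers. Hence all comparisons can be made exactly in polynomial time on rational input. ■

## 4. PTAS for the c-local NWST and the connecting step

In Sections 4.1 and 4.2 we assume, as in [9], that every weight is at least 1 and that $X$ is $c$-local.

### 4.1. Partition and shifting

Fix a positive integer $k$. For $a\in\{0,\dots,k-1\}$, the lines $x\in a+k\mathbb Z$ and $y\in a+k\mathbb Z$ partition the plane into half-open cells. Let $G_a$ be $G$ without the edges between different cells. For $X\subseteq U\subseteq V$, let $\kappa_a(U)$ be the number of components of $G_a[U]$, and put

$$\Phi_a(U)=w(U)+c\,(\kappa_a(U)-1).$$

**Lemma 4.1.** *A pair $(a,U)$ minimizing $\Phi_a(U)$ can be found in time $n^{O(k^2)}$.*

**Proof.** For fixed $a$, the quantity $\Phi_a+c$ is a sum of independent terms, one for each cell containing a vertex. Divide a cell into $4k^2$ squares of side $1/2$. The vertices in each square form a clique, and only $O(k^2)$ pairs of squares are close enough to be joined by an edge.

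Given $U$, keep the terminals and, for each pair of squares joined in $G_a[U]$, the two ends of one joining edge. Kept vertices that were connected remain connected, through the same sequence of squares. So $\Phi_a$ does not increase. It therefore suffices to enumerate the sets of $O(k^2)$ nonterminals in each cell. ■

The algorithm starts from this set $U$. While the terminals lie in several components of $G[U]$, some edge of $T_X$ joins two of these components, and we buy it. At the end we output a spanning tree of the component containing $X$.

### 4.2. Performance analysis

**Theorem 4.2.** *If all weights are at least 1 and $X$ is $c$-local, this algorithm finds a $(1+2c/k)$-approximation for the **NWST** in time $n^{O(k^2)}$. For fixed $c$, it is therefore a PTAS.*

**Proof.** Each purchase costs at most $c$ and reduces the number of components. So the output weighs at most $\Phi_a(U)$ for the minimizing pair $(a,U)$.

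Let $T^*$ be an optimal tree, with vertex set $U^*$. An edge has Euclidean length at most 1, so it is missing from $G_b$ for at most two values of $b$, one for each coordinate. Hence for some $b$, at most $2|U^*|/k\le2w(U^*)/k$ edges of $T^*$ are missing from $G_b$. Their number bounds $\kappa_b(U^*)-1$, and so

$$\Phi_a(U)\le\Phi_b(U^*)\le(1+2c/k)\,w(U^*). \qquad ■$$

### 4.3. A $(5+\varepsilon)$-approximation for the MWCDS

We return to arbitrary positive weights. A dominating set need not be $c$-local for a bounded $c$, so we do not use Theorem 4.2. Theorem 3.3 leaves enough room to use the factor 4 of Huang et al. [7] instead. We include a proof, based on the standard angle argument for Euclidean spanning trees. We may assume that no two vertices coincide, since a lightest one of them can replace the others.

**Lemma 4.3.** *If $X$ is a dominating set and $D$ is a connected dominating set, then $T_X$ has total length at most $4w(D\setminus X)$.*

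**Proof.** The graph $G[X\cup D]$ is connected. Give each of its edges a cost equal to its Euclidean length plus twice the number of its ends outside $X$. Let $T$ be a spanning tree of least cost, and let $v\in D\setminus X$. Since $X$ dominates $v$, all cheapest edges at $v$ lead to $X$. So $v$ has a neighbor $\phi(v)\in X$ in $T$.

Suppose that two neighbors $a,b$ of $v$ in $T$ have $\angle avb\le60^\circ$. Then $|a-b|\le\max(|v-a|,|v-b|)\le1$, so $ab$ is an edge and can replace either $va$ or $vb$ in $T$. If one of the two, say $a$, is in $X$, replacing $vb$ lowers the cost. If neither is in $X$ and the angle is less than $60^\circ$, replacing the longer of $va,vb$ lowers the cost. Thus any two edges of $T$ at $v$ make an angle of at least $60^\circ$, and of more than $60^\circ$ if one of them is $v\phi(v)$. So $v$ has degree at most 5.

Contract all the edges $v\phi(v)$ to obtain a spanning tree on $X$, and set $\phi(x)=x$ for $x\in X$. Each remaining edge $ab$ becomes $\phi(a)\phi(b)$, and $d(\phi(a),\phi(b))\le w(\{a,b\}\setminus X)$. Each vertex of $D\setminus X$ is an end of at most four remaining edges. Summing over these edges proves the lemma. ■

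**Corollary 4.4.** *For every fixed $\varepsilon>0$, the **MWCDS** on connected unit disk graphs with arbitrary positive weights has a polynomial-time $(5+\varepsilon)$-approximation.*

**Proof.** Let $D$ be an optimal connected dominating set. Theorem 3.3 gives a dominating set $X$ with $w(X)\le(1+\varepsilon)w(D)$. Buying all edges of $T_X$ makes it connected and, by Lemma 4.3, adds weight at most $4w(D)$. ■

## 5. Conclusion and discussion

We have reproved the three approximation results of [9] from first principles. For domination, one inner-product inequality makes adjacent links almost parallel, and shifting then reduces the problem to shortest paths. Theorem 3.3 can also supply the disk cover PTAS that [10] takes from [8].

The brevity has a price in running time. Our parameters give $n^{O(\varepsilon^{-25})}$ in Theorem 3.3, against $n^{O(\varepsilon^{-9})}$ in [8], and Lemma 4.1 uses enumeration where [9] calls an exact Steiner tree algorithm. We have not tried to optimize either bound.
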